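# THE NUMBER OF FUNCTION VALUES NEEDED TO MINIMIZE A QUADRATIC WITH CLUSTERED EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of minimizing a strictly convex quadratic in $n$ variables from exact function values is related to the eigenvalues of its Hessian. Suppose that the eigenvalues, in decreasing order, fall into $J$ clusters, the $j$th having $m_j$ members and condition number at most $\kappa_j$, where $\kappa_j\ge2$. Let $K_{J+1}=1$ and $K_j=\min\{\sqrt{\kappa_j}K_{j+1},\,K_{j+1}+m_j\}$. For fixed $J$, the number of values that a randomized method needs to halve the error is shown to be $\sum_j m_jK_j$, to within a power of $\log n\kappa$, where $\kappa$ bounds the overall condition number. The upper bound is attained, in exact arithmetic, by a method using nested direction sets that is given bounds on the spectrum but not the clusters. The lower bound applies to all adaptive randomized methods. It is a worst case over the positions of the clusters and requires $\kappa$ to exceed a power of $n$. In particular, if there are $a\le n/3$ large and $b\le n/3$ small outlying eigenvalues and the rest have condition number $\bar\kappa\ge2$, the count is $a^2+n\min\{n,(b+1)\sqrt{\bar\kappa}\}$.

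**Key words.** Derivative-free optimization, direction sets, conjugate directions, clustered eigenvalues, evaluation complexity, lower bounds.

**AMS subject classifications.** 65F10, 65K05, 68Q17, 90C56, 90C60.

## 1. Introduction.

The quadratic function has been the model problem for direction-set methods since the conjugate direction algorithm of Powell [16]. Coope and Hutchinson [4] show how second directional derivatives, each obtained from a few function values, can be built into a direction set. They leave open whether such information yields more efficient algorithms. In this paper it is determined, for quadratics with clustered eigenvalues, how much any use of function values can gain over differencing the gradient.

Let

$$f(x)=\tfrac12x^TGx+g^Tx+f(0),\qquad x\in\mathbf R^n,\qquad I\preceq G\preceq\kappa I. \tag{1.1}$$

A method chooses points adaptively, possibly at random, and receives exact values of $f$. Only these values are counted. It must return a point $x$ with

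$$f(x)-\min f\le\epsilon\,[f(0)-\min f]. \tag{1.2}$$

Interpolation takes $(n+1)(n+2)/2$ values. Conjugate gradients with differenced gradients, or accelerated random search [15], take $\mathcal O(n\sqrt\kappa)$ values per digit. Lower bounds for exact minimization go back to Yao [18], and Dorn et al. [8] have recently proved that order $n\min\{n,\sqrt\kappa\}$ values are necessary when only $\kappa$ is prescribed.

When gradients are available, however, the speed of convergence is known to depend on how the eigenvalues cluster (see [1], [11]). For function values, Yue et al. [19] give an upper bound proportional to $\mathrm{tr}(G^{1/2})$, apart from logarithms. That bound grows with the size of outlying eigenvalues and takes no account of gaps in the spectrum.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$. A *pattern* is a list $\pi=(m_1,\kappa_1;\dots;m_J,\kappa_J)$ of positive integers $m_j$ with sum $n$ and numbers $2\le\kappa_j\le\infty$. The first $m_1$ eigenvalues form cluster 1, the next $m_2$ form cluster 2, and so on. The function (1.1) *has pattern* $\pi$ if, for each $j$, the ratio of the largest to the smallest member of cluster $j$ is at most $\kappa_j$. The positions of the clusters are not prescribed. Define

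$$K_{J+1}=1,\qquad K_j=\min\{\sqrt{\kappa_j}\,K_{j+1},\;K_{j+1}+m_j\},\qquad N=\sum_{j=1}^Jm_jK_j. \tag{1.3}$$

Throughout, $L=\log_2(4n\kappa)$, and $c$, $C$ denote positive absolute constants that may change from line to line.

Theorem 4.1 gives a single method that satisfies (1.2), with probability $9/10$, within $L^{CJ}N\log_2(2/\epsilon)$ values for every pattern that $f$ has. Theorem 6.1 shows that, if $\kappa\ge(2n)^{CJ}$, every method needs $N/(C^J\log2n)$ values on some function with pattern $\pi$, even when $\epsilon=\frac12$. With gradient evaluations the same statements hold with $K_1$ in place of $N$. Thus *each eigenvalue costs as many function values as the problem would cost gradients if all higher clusters were removed*.

Several ingredients come from earlier work. Regularized minimization in a random subspace is analysed in [13] and the references therein. Nested Chebyshev polynomials are used in multilevel preconditioning [2]. Random sketches, including nested ones, are used in [6], [7] to reduce the arithmetic for linear systems with large outlying eigenvalues. Wishart matrices give lower bounds in [3], and the use of a trace identity on the affine set consistent with the observed values is taken from [8].

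The new steps are a chain of direction sets whose cost matches (1.3), described in Sections 2–4, and a lower bound obtained by making one method minimize many quadratics that share a block, described in Sections 5 and 6.

## 2. Elimination along a direction set.

For the function (1.1),

$$u^TGv=f(u+v)-f(u)-f(v)+f(0).$$

Therefore, if $S$ has $s$ columns, $S^TGv$ costs $\mathcal O(s)$ values however large $n$ may be. Minimizing $(v+Sz)^TG(v+Sz)+\tau z^Tz$ over $z$ replaces $v$ by a vector $Tv$, where

$$GT=[G^{-1}+SS^T/\tau]^{-1}.$$

As the *shift* $\tau$ tends to zero, $Tv$ becomes conjugate to the columns of $S$. If $SS^T$ were the identity matrix then all eigenvalues above $\tau$ would be reduced to about $\tau$. A random direction set has the same effect once its size is somewhat greater than

$$d(\tau)=\sum_{k=1}^n\min\{1,\lambda_k/\tau\}.$$

**Lemma 2.1.** *Let $S$ be $n\times s$, with independent normal entries of mean zero and variance $1/s$, where $s\ge CL^2(d(\tau)+L)$. With probability at least $1-1/(20L)$,*

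$$-\frac{I+\tau G^{-1}}{2L}\preceq SS^T-I\preceq\frac{I+\tau G^{-1}}{2L}. \tag{2.1}$$

*Proof.* Let $\Sigma=[I+\tau G^{-1}]^{-1}$, so that $\|\Sigma\|\le1$ and $\mathrm{tr}\,\Sigma\le d(\tau)$. The matrix $\Sigma^{1/2}SS^T\Sigma^{1/2}$ is the sample covariance of $s$ normal vectors with covariance $\Sigma$. By [12], for $t\ge1$ it differs in norm from $\Sigma$ by at most $C(\sqrt y+y)$, where $y=(\mathrm{tr}\,\Sigma+t)/s$, with probability at least $1-e^{-t}$. Take $t=\ln20L$. □

The elimination is now repeated. Let $\tau_0<\dots<\tau_p$ be powers of two in $[1,2\kappa)$ with $\tau_p\ge\kappa$, so that $p\le L$. For $i<p$ let $S_i$ have $s_i$ columns and satisfy (2.1) with $\tau=\tau_i$. Starting from $T_p=I$, and writing $A_i=GT_i$, define for $i=p-1,\dots,0$

$$M_i=S_i^TA_{i+1}S_i+\tau_iI,\qquad T_i=T_{i+1}[I-S_iQ_iS_i^TA_{i+1}]. \tag{2.2}$$

Here $Q_i$ is a symmetric approximation to $M_i^{-1}$. It is called *admissible* if

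$$M_i\preceq Q_i^{-1}\preceq M_i+2\tau_iI. \tag{2.3}$$

These matrices are not formed. A product of a vector with $M_i$, or with $S_i^TA_{i+1}$, takes one application of $T_{i+1}$ and $\mathcal O(s_i)$ further function values.

**Lemma 2.2.** *Suppose that $Q_{p-1},\dots,Q_i$ are admissible.*

*(a) The matrix $A_i$ is symmetric, $A_i\preceq G$, and the $k$th largest eigenvalue of $A_i$ lies between $\frac16$ and $6$ times $\min\{\lambda_k,\tau_i\}$.*

*(b) If $i\ge1$, the spectrum of $M_{i-1}$ lies in $[\tau_{i-1},10\tau_i]$. The number of its eigenvalues in $(14\tau_{i-1},\tau_i/12)$ is at most the number of eigenvalues of $G$ in $(8\tau_{i-1},\tau_i)$.*

*Proof.* Condition (2.3) says that $Q_h^{-1}=S_h^TA_{h+1}S_h+\tau_h\Theta_h^{-1}$ with $\frac13I\preceq\Theta_h\preceq I$. The Sherman–Morrison–Woodbury formula and induction give

$$A_i^{-1}=G^{-1}+\sum_{h=i}^{p-1}S_h\Theta_hS_h^T/\tau_h,$$

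so $A_i\preceq G$. Moreover

$$\tfrac16[G^{-1}+I/\tau_i]\preceq A_i^{-1}\preceq3[G^{-1}+I/\tau_i].$$

For the first inequality retain only the term $h=i$ and use (2.1), or use $\tau_p\ge\kappa$ if $i=p$. For the second apply (2.1) to every term, noting that $\sum_{h\ge i}1/\tau_h\le2/\tau_i$ and $p\le L$. This proves (a).

For (b) write $A=A_i$, $S=S_{i-1}$ and $\tau=\tau_{i-1}$. Since $A^{1/2}G^{-1}A^{1/2}\preceq I$, (2.1) gives

$$\tfrac12[A+\tau I]\preceq A^{1/2}SS^TA^{1/2}+\tau I\preceq\tfrac32[A+\tau I].$$

Apart from copies of $\tau$, the middle matrix has the same eigenvalues as $M_{i-1}$. By (a), its $k$th eigenvalue is at most $10\tau_i$. It is at least $\tau_i/12$ if $\lambda_k\ge\tau_i$, and at most $14\tau$ if $\lambda_k\le8\tau$. □

## 3. Solving the reduced equations.

Two ways of obtaining an admissible $Q$ are considered. Subscripts are dropped, and $M$ is a symmetric matrix of order $s$ with spectrum in $[\tau,\Lambda]$. The first construction must not lose a logarithmic factor, because it is nested many times.

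**Lemma 3.1.** *There is a polynomial $\psi$ of degree at most $2\sqrt{\Lambda/\tau}$, depending only on $\tau$ and $\Lambda$, such that $Q=\psi(M-\tau I)$ is admissible.*

*Proof.* Let $y=\tau/\Lambda$ and $k=\lceil2/\sqrt y\,\rceil$, and let $t_k$ be the Chebyshev polynomial of degree $k$. Put

$$\eta(\lambda)=\frac{1-t_k(1-2\lambda/\Lambda)}{t_k(1+2y)-1},\qquad \psi(\lambda)=\frac{\lambda-\tau\eta(\lambda)}{\lambda(\lambda+\tau)}.$$

Since $\eta(0)=0$ and $\eta(-\tau)=-1$, $\psi$ is a polynomial of degree $k-2$. Expansion about 1 gives

$$t_k(1+2y)-1\ge2k^2y+\tfrac23k^2(k^2-1)y^2\ge4k^2y\ge16.$$

For $0\le\lambda\le\Lambda$ the numerator of $\eta$ lies between 0 and $\min\{2,2k^2\lambda/\Lambda\}$. Hence $0\le\eta\le\min\{\frac18,\lambda/(2\tau)\}$, and

$$\frac1{\psi(\lambda)}-\lambda=\tau\,\frac{1+\eta}{1-\tau\eta/\lambda}\in[\tau,\tfrac94\tau].$$

The case $\lambda=0$ follows by continuity, and (2.3) holds. □

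The second construction is used when $\Lambda/\tau$ is large but few eigenvalues lie far from both ends of the interval. These eigenvalues are removed by a conjugate direction set which is calculated once and retained.

**Lemma 3.2.** *Suppose that at most $b$ eigenvalues of $M$ lie in $(14\tau,\Lambda/120)$, where $b\ge1$, and that $\log(s\Lambda/\tau)=\mathcal O(L)$. After $\mathcal O(bL^2)$ products with $M$, a matrix $Q$ is available that can be applied with $\mathcal O(L^3)$ products and is admissible with probability at least $1-1/(20L)$.*

*Proof.* Let $u=1+\lceil120\ln(\Lambda/\tau)\rceil$ and

$$P_0=\tau^{-1}[I-M/\Lambda]^u+(u/\Lambda)I,\qquad X=MP_0.$$

Bernoulli's inequality gives $X\succeq I$. All but at most $b$ eigenvalues of $X$ are bounded by $\chi=u+14$.

It may be assumed that $b\le s$. As in randomized subspace iteration [10], take a standard normal $s\times b$ matrix $\Omega$ and form $X^t\Omega$, with $t$ chosen below. Let $Z$ have the same range and satisfy $Z^TMZ=I$, and store $Z$ and $MZ$. The block BFGS update of $P_0$ (see [9]) is

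$$P=ZZ^T+[I-ZZ^TM]P_0[I-MZZ^T].$$

If $\Pi$ is the orthogonal projector onto the range of $M^{1/2}Z$, then

$$M^{1/2}PM^{1/2}=\Pi+[I-\Pi]X[I-\Pi].$$

Work in a common orthonormal eigenvector basis of $M$ and $X$. Let subscript 1 refer to the $b$ largest eigenvalues of $X$ and subscript 2 to the rest. A unit vector $v$ with $\Pi v=0$ satisfies

$$\Omega_1^TM_1^{1/2}X_1^tv_1=-\Omega_2^TM_2^{1/2}X_2^tv_2.$$

Therefore, by Jensen's inequality,

$$v^TXv\le\|X^tv\|^{1/t}\le\chi\left(1+\sqrt{\Lambda/\tau}\,\|\Omega_1^{-1}\|\,\|\Omega_2\|\right)^{1/t}. \tag{3.1}$$

The norm of each column of $\Omega_1^{-1}$ is distributed as the reciprocal of the modulus of a standard normal variable. A union bound, with Markov's inequality for $\|\Omega_2\|_F$, gives $\|\Omega_1^{-1}\|\|\Omega_2\|\le(CsL)^3$ with the stated probability. Some $t=\mathcal O(L)$ then makes (3.1) at most $2\chi$, so that $I\preceq M^{1/2}PM^{1/2}\preceq2\chi I$.

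Finally let $Q=[I-(I-PM/(2\chi))^w]M^{-1}$, where $w=\lceil2\chi\ln(2\Lambda/\tau)\rceil$. This symmetric matrix is applied by $w$ preconditioned Richardson steps, each needing $\mathcal O(L)$ products. It satisfies

$$(1-\tau/(2\Lambda))M^{-1}\preceq Q\preceq M^{-1},$$

which implies (2.3). □

## 4. Choosing the direction sets efficiently.

A large shift needs only a small direction set, but the corresponding matrix $T_i$ is applied often. The shifts are chosen so that the product of size and frequency stays near $N$.

**Theorem 4.1.** *There is a randomized method, using exact arithmetic and given only $n$, $\kappa$ and $\epsilon\in(0,1)$, with the following property. For every function (1.1) and every pattern that it has, with probability at least $9/10$ the method stops at a point satisfying (1.2) after at most*

$$L^{CJ}N\log_2(2/\epsilon)$$

*function values.*

*Proof.* Let $\alpha_j$ and $\beta_j$ be the smallest and largest eigenvalues in cluster $j$. Replace $\kappa_j$ in (1.3) by $\beta_j/\alpha_j$, which cannot increase $N$. Suppose first that $J$ is known, together with powers of two satisfying

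$$a_j\le\alpha_j<2a_j,\qquad K_j\le\hat K_j<2K_j,\qquad N\le\hat N<2N. \tag{4.1}$$

Put $\hat K_{J+1}=1$, and let $a_0$ be the power of two in $[\kappa,2\kappa)$.

*The shifts.* Start at $\tau_0=a_J$. For $j=J,\dots,1$, stage $j$ raises the shift from $a_j$ to $a_{j-1}$. Let

$$\gamma_j=\min\{a_j(\hat K_j/\hat K_{j+1})^2,\;a_{j-1}\}.$$

Each step is given a weight $R_i$ as follows.

- While $\tau_i<\gamma_j$, put $\tau_{i+1}=\min\{4\tau_i^2/a_j,\gamma_j\}$ and $R_i=\hat K_{j+1}\sqrt{\tau_{i+1}/a_j}$. The matrix $Q_i$ comes from Lemma 3.1.
- Then, if $\gamma_j<a_{j-1}$, put $\tau_{i+1}=a_{j-1}$ and $R_i=\hat K_j$. The matrix $Q_i$ comes from Lemma 3.2 with $b=R_i$.

In both cases $\Lambda=10\tau_{i+1}$ and $s_i=\lceil CL^3\hat N/R_i\rceil$. Every step of the first kind, except possibly the last, squares $4\tau_i/a_j$. Since $\hat K_j\le4n$, a stage has $\mathcal O(\log L)$ such steps. For either kind,

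$$R_i\le\min\{\hat K_j,\;2\hat K_{j+1}\tau_i/a_j\}. \tag{4.2}$$

*The direction sets are large enough.* Consider step $i$ of stage $j$ and an eigenvalue $\lambda$ in cluster $h$. If $h\le j$ then $R_i\le2K_h$. If $h>j$ then

$$K_{j+1}\le K_h\prod_{j<e<h}\sqrt{\beta_e/\alpha_e}\le K_h\sqrt{\alpha_j/\beta_h},$$

so (4.2) gives $R_i\lambda/\tau_i\le8K_{j+1}\beta_h/\alpha_j\le8K_h$. Summing over the eigenvalues,

$$R_i\,d(\tau_i)\le8N.$$

As also $R_i\le\hat N$, Lemma 2.1 applies.

*Few eigenvalues are skipped.* In a step of the second kind, $\tau_i=a_j(\hat K_j/\hat K_{j+1})^2$. Only cluster $j$ can meet $(8\tau_i,\tau_{i+1})$. If $K_j=K_{j+1}+m_j$, this cluster has at most $R_i$ members. Otherwise $\beta_j=\alpha_j(K_j/K_{j+1})^2\le8\tau_i$, and it does not meet the interval.

By Lemma 2.2(b) and induction from $i=p-1$ downwards, the hypotheses of Lemmas 3.1 and 3.2 hold at each step. A union bound shows that, with probability at least $9/10$, all the $S_i$ satisfy (2.1) and all the $Q_i$ are admissible.

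*The iteration.* Since $\tau_0\le\lambda_n$, the spectrum of $A_0$ lies in $[\tau_0/6,6\tau_0]$. The iteration

$$x^+=x-T_0\nabla f(x)/(6\tau_0)$$

multiplies the gradient by $I-A_0/(6\tau_0)$, whose norm is at most $35/36$. Start from $x=0$. After $c_0=\mathcal O(L\log(2/\epsilon))$ iterations,

$$\|\nabla f(x)\|^2\le\epsilon\|\nabla f(0)\|^2/\kappa, \tag{4.3}$$

which implies (1.2). Each gradient costs $2n\le2N$ values.

*The count.* Let $c_i$ be the total number of applications of $T_i$, including those made in preparing $Q_{i-1},\dots,Q_0$. The two kinds of step give, respectively,

$$c_{i+1}\le C\sqrt{\tau_{i+1}/\tau_i}\;c_i\qquad\text{and}\qquad c_{i+1}\le CL^3(c_i+R_i).$$

The square roots are accounted for by the growth of the weights. The remaining factors amount to $C^{\mathcal O(\log L)}L^3=L^{\mathcal O(1)}$ per stage. Hence

$$c_{i+1}\le L^{CJ}R_ic_0. \tag{4.4}$$

Step $i$ uses $\mathcal O(s_ic_{i+1})$ values, so the total is at most $B=L^{CJ}\hat N\log_2(2/\epsilon)$.

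*Unknown clusters.* For each $J$ there are at most $(2L)^{3J}$ possible lists $(a_j,\hat K_j,\hat N)$. Try the lists for all $J\le n$ in increasing order of $w=(4L)^{3J}B$. Abandon a trial if it breaks down or exceeds its own budget $B$, and stop when (4.3) is observed. If the correct list has index $w$, the trials up to and including it use at most

$$w\sum_{J'\ge1}(2L)^{3J'}(4L)^{-3J'}\le w$$

values. This has the required form. □

## 5. Quadratics with a common block.

The lower bound is obtained by giving a method $q$ related problems at once. Fix positive integers $r,k,q$, and let

$$W_i=\begin{bmatrix}A&B_i\\B_i^T&E_i\end{bmatrix},\qquad f_i(x)=\begin{bmatrix}x\\1\end{bmatrix}^TW_i\begin{bmatrix}x\\1\end{bmatrix},\qquad i=1,\dots,q.$$

Here $A$ is symmetric of order $r$, each $E_i$ is symmetric of order $k$, and $x\in\mathbf R^{r+k-1}$. The parameter $\omega=(A,B_1,E_1,\dots,B_q,E_q)$ ranges over a space of dimension

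$$\Delta=\tfrac12r(r+1)+qrk+\tfrac12qk(k+1).$$

On the open convex cone where every $W_i$ is positive definite, let $x_i$ minimize $f_i$ and put $\sigma_i=f_i(x_i)$. Draw $\omega$ from this cone with density proportional to

$$\rho(\omega)=\sigma_1\cdots\sigma_q\,\exp\Big(-\tfrac12\mathrm{tr}A-\tfrac12\sum_i\mathrm{tr}E_i\Big). \tag{5.1}$$

Every value of an $f_i$ is a linear measurement of $\omega$. After any bounded number of adaptively chosen linear measurements, let a bar denote conditional expectation given the answers and the random choices of the method. Define

$$\theta_i=\bar f_i(x_i)/\sigma_i\ge0.$$

This ratio is near 1 if $x_i$ has been located accurately. The next result shows that the ratios cannot all be near 1 until most of $\omega$ has been measured.

**Lemma 5.1.** *After at most $t$ measurements, $\sum_i\mathbf E\,\theta_i\ge\Delta-t$.*

*Proof.* Fix the random choices of the method. Let $\mathcal A$ be the affine set consistent with the answers, and let $v\ge\Delta-t$ be its dimension. By Fubini's theorem and induction on the measurements, the conditional density of $\omega$ on $\mathcal A$ is proportional to $\rho$. It suffices to show that $\sum_i\bar\theta_i\ge v$ when $v\ge1$.

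Let $W_i'$ be $W_i$ without its last row and column, so that $\sigma_i=\det W_i/\det W_i'$. Then $\rho$ tends to zero at every boundary point of the cone outside

$$\mathcal Z=\bigcup_i\{\det W_i=\det W_i'=0\}.$$

The two determinants are distinct irreducible polynomials, so $\mathcal Z$ has codimension at least two. An algebraic set of codimension at least two meets all but finitely many level sets of a nonconstant affine function in codimension at least two. Each non-redundant answer has a conditional density. Therefore, almost surely, $\mathcal Z\cap\mathcal A$ has codimension at least two in $\mathcal A$, and almost every ray in $\mathcal A$ from the interior point $\bar\omega$ misses it.

On such a ray $\omega=\bar\omega+\xi e$, the function $\xi^v\rho$ vanishes at both ends of the part inside the cone. If that part is unbounded this follows from the exponential factor. Since $\sigma_i=\min f_i$ and $f_i$ is linear in $\omega$,

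$$\xi\frac{d\sigma_i}{d\xi}=f_i(x_i)-\bar f_i(x_i)=\sigma_i(1-\theta_i).$$

Writing the exponent in (5.1) as $-\phi(\omega)$, with $\phi$ linear,

$$\frac d{d\xi}(\xi^v\rho)=\xi^{v-1}\rho\Big[v+q-\sum_i\theta_i-\phi(\omega-\bar\omega)\Big].$$

Integrate over $\xi$ and then over directions, which is permissible because $\theta_i\ge0$ and the other terms are integrable. The last term has mean zero, so $\sum_i\bar\theta_i=v+q$. □

A moment bound is needed to allow for occasional failures of the method. Let $\mathcal W(a,\nu)$ be the Wishart law of $YY^T$, where $Y$ is a standard normal $a\times\nu$ matrix and $\nu\ge a$. The following facts are in [14, Chapter 3].

- The density is proportional to $(\det W)^{(\nu-a-1)/2}e^{-\mathrm{tr}W/2}$.
- A leading block of order $h$ has law $\mathcal W(h,\nu)$, and its Schur complement has law $\mathcal W(a-h,\nu-h)$.
- If $\nu>a+1$ then $\mathbf EW^{-1}=I/(\nu-a-1)$.
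- For an independent standard normal vector $y$, $y^TW^{-1}y$ is a ratio $\chi^2_a/\chi^2_{\nu-a+1}$ of independent variables.

Below, $|\cdot|_t$ is the $L^t$ norm of a random variable, applied to the spectral norm in the case of a matrix.

**Lemma 5.2.** *Whatever measurements are made, $|\theta_i|_{5/4}\le C\Delta/q$. Also $\mathbf E\,\mathrm{tr}(W_i')^{-1}=k-1+r/q$.*

*Proof.* Make the substitutions

$$B_i=A^{1/2}X_i,\qquad E_i=X_i^TX_i+\begin{bmatrix}Y_i&Y_i^{1/2}y_i\\y_i^TY_i^{1/2}&y_i^Ty_i+\sigma_i\end{bmatrix},$$

where $Y_i$ and $y_i$ are absent if $k=1$. The Jacobian is $(\det A)^{qk/2}\prod_i(\det Y_i)^{1/2}$, and (5.1) factorizes. Thus the new variables are independent, $X_i$ and $y_i$ are standard normal, and

$$A\sim\mathcal W(r,r+1+qk),\qquad Y_i\sim\mathcal W(k-1,k+1),\qquad\sigma_i\sim\chi_4^2. \tag{5.2}$$

The matrix $Y_i$ is the Schur complement of $A$ in $W_i'$. Block inversion gives

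$$\mathbf E\,\mathrm{tr}(W_i')^{-1}=\frac r{qk}+(k-1)\Big(1+\frac r{qk}\Big)=k-1+\frac rq.$$

The vector $(x_i,1)$ has blocks $u=-A^{-1/2}X_iw$ and $w=(-Y_i^{-1/2}y_i,1)$. The three variables

$$\|w\|^2\sim1+\chi^2_{k-1}/\chi_3^2,\qquad\|u\|^2/\|w\|^2\sim\chi_r^2/\chi^2_{qk+2},\qquad1/\sigma_i$$

are independent. Their $L^{4/3}$ norms are at most $Ck$, $Cr/(qk)$ and $C$. Since $\bar W_i$ is positive definite,

$$\theta_i\le2\big(\|\bar A\|\|u\|^2+\|\bar E_i\|\|w\|^2\big)/\sigma_i.$$

Jensen's inequality and the usual bounds for normal matrices [5] give $|\bar A|_{20}\le C(r+qk)$ and $|\bar E_i|_{20}\le C(r+k)$. As $\frac1{20}+\frac34=\frac45$, Hölder's inequality yields

$$|\theta_i|_{5/4}\le C[(r+qk)r/q+(r+k)k]\le C\Delta/q.\qquad\square$$

## 6. The lower bound.

It remains to choose $r$, $k$ and $q$, and to scale the variables so that each $f_i$ is likely to have the prescribed pattern.

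**Theorem 6.1.** *There is an absolute constant $C$ for which the following holds. Let $\pi$ be a pattern and let $\kappa\ge(2n)^{CJ}$. Suppose that a randomized method, which may depend on $\pi$, uses at most $n_f$ function values. If it satisfies (1.2) with $\epsilon=\frac12$, with probability at least $2/3$, for every function (1.1) having pattern $\pi$, then*

$$n_f\ge\frac N{C^J\log2n}.$$

*Proof.* One point cannot satisfy (1.2) for both $f(x)$ and $f(-x)$ when the minimizer is nonzero, so $n_f\ge1$. Choose $j$ with $m_jK_j\ge N/J$. Let $D$ be a large integer, to be fixed as an absolute constant. Until it is fixed, $c$ and $C$ do not depend on it.

*Block sizes.* Start with $k=1$. For $e=J,\dots,j+1$ let

$$h=\lfloor\min\{k\sqrt{\kappa_e}/D,\;m_e\}\rfloor.$$

If $h\ge Dk$, give cluster $e$ a block of $h$ variables, placed before the blocks already chosen, and replace $k$ by $k+h$. Otherwise pass over cluster $e$.

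If $K_{e+1}\le\Gamma k$ before this step, with $\Gamma\ge1$, then

$$K_e\le\Gamma\big(k+\min\{k\sqrt{\kappa_e},m_e\}\big)\le\Gamma\big(k+D(h+1)\big).$$

In either case this is at most $2D^2\Gamma$ times the new $k$. So the final $k$ satisfies $K_{j+1}\le(2D^2)^Jk$ and $k\le n$. Now put

$$r=m_j,\qquad q=D+\big\lceil D^2r/(k\sqrt{\kappa_j})\big\rceil,\qquad V=(Dn)^4,$$

and draw the $f_i$ as in Section 5. The block $A$ is assigned to cluster $j$.

*The pivots.* Fix $i$ and form the block factorization

$$W_i'=U^T\mathrm{diag}(P_0,P_1,\dots)U,$$

where $U$ is unit block upper triangular and $P_0=A$. By (5.2), a block of size $h$ chosen when the current value of $k$ was $k'$ has a pivot with law $\mathcal W(h,h+k'+1)$.

The bounds for extreme singular values in [5] and [17] show that the spectrum of a $\mathcal W(a,\nu)$ matrix lies in

$$\big[c(\nu-a+1)^2/(D\nu),\;9\nu\big] \tag{6.1}$$

except with probability $D^{-(\nu-a+1)/2}+2e^{-c\nu}$. For the pivot assigned to a cluster $e>j$, the ratio of these endpoints is at most $CD(h/k')^2\le C\kappa_e/D$.

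For $P_0$ we have $\nu=r+1+qk$, and there are two cases. If $\sqrt{\kappa_j}>D$ then $\nu/(qk+2)\le2\sqrt{\kappa_j}/D$, so the ratio in (6.1) is at most $C\kappa_j/D$. If $\sqrt{\kappa_j}\le D$ then $\nu\ge Dr$, and by [5] the spectrum lies in $[0.8\nu,1.2\nu]$ except with probability $2e^{-c\nu}$.

For large $D$, therefore, each pivot has a deterministic interval, contained in $[1/V,V]$, whose endpoint ratio is at most $\frac34$ of that allowed for its cluster. Let $\mathcal G_i$ be the event that every pivot has its spectrum in its interval, and that $\|W_i\|\le V$ and $\|(W_i')^{-1}\|\le V$.

The successive values of $k'$ grow by a factor of at least $D$. Also $\mathbf E\,\mathrm{tr}W_i\le CD^2n^2$ and, by Lemma 5.2, $\mathbf E\,\mathrm{tr}(W_i')^{-1}\le2n$. A union bound and Markov's inequality show that the probability of $\mathcal G_i$ tends to 1 as $D\to\infty$, uniformly in the pattern.

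*Scaling.* Let $\eta=1/(100nV)$ and $H=\mathrm{diag}(I,\eta I,\eta^2I,\dots)$. Then

$$HW_i'H=\tilde U^T\mathrm{diag}(P_0,\eta^2P_1,\eta^4P_2,\dots)\tilde U,\qquad\tilde U=H^{-1}UH.$$

On $\mathcal G_i$ we have $U^TU\preceq VW_i'$, so $\|U\|\le V$ and $\|\tilde U-I\|\le\eta\|U\|_F\le1/100$. The ordered eigenvalues of $HW_i'H$ are therefore those of the block diagonal matrix multiplied by factors in $[0.98,1.03]$.

Thus the blocks give rise to eigenvalues in disjoint, descending, deterministic intervals with permitted endpoint ratios. The ratio across all these intervals is at most $(Dn)^{CJ}$.

Define a function of $n$ variables by

$$F_i(x,z)=\mu\,[f_i(Hx)+z^T\Phi z],$$

where the fixed diagonal matrix $\Phi$ supplies the missing eigenvalues. Those of clusters before $j$ are placed at the top of the first interval. Those of a cluster $e>j$ are placed at the bottom of the last interval belonging to a cluster numbered at most $e$. For a suitable fixed $\mu>0$, on $\mathcal G_i$ the function $F_i$ and all its translates satisfy (1.1) and have pattern $\pi$. One value of $F_i$ needs one value of $f_i$.

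*Repeated minimization.* For each $i$, run the method $\lceil C\log V\rceil$ times on $F_i$. Each run takes the best point so far as its origin, and its result is evaluated. On $\mathcal G_i$ each run halves the error with conditional probability at least $2/3$. So the error is reduced by the factor $V^{-3}$, except with probability $1/V$.

Let $\mathcal S_i$ be the event that $\mathcal G_i$ holds and this reduction occurs. Let $\hat x_i$ be the argument of $f_i$ at the best point. On $\mathcal S_i$, since $f_i(0)\le V$,

$$f_i(\hat x_i)\le\sigma_i+V^{-2},\qquad\|\hat x_i-x_i\|^2\le1/V.$$

Take conditional expectations after all $q$ problems have been treated. The value at $\hat x_i$ has been measured, so $\bar f_i(\hat x_i)=f_i(\hat x_i)$. On $\mathcal S_i$ it follows that

$$\theta_i\le\frac{2\bar f_i(\hat x_i)+2\|\bar W_i\|\|\hat x_i-x_i\|^2}{\sigma_i}\le2+\frac{2+2\|\bar W_i\|/V}{\sigma_i}.$$

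The last expression has expectation at most $C$, because $|\bar W_i|_4\le CV$ and $|1/\sigma_i|_{4/3}\le C$. By Lemma 5.2 and Hölder's inequality, the complement of $\mathcal S_i$ contributes at most

$$C(\Delta/q)\,[1-\mathrm{Prob}(\mathcal S_i)]^{1/5}$$

to $\mathbf E\,\theta_i$. Fix $D$ so that this is at most $\Delta/(2q)$. Lemma 5.1 now gives

$$\Delta-Cq\,n_f\log V\le Cq+\Delta/2,$$

and hence

$$n_f\log2n\ge c\Delta/q. \tag{6.2}$$

Finally,

$$\Delta/q\ge r\Big(k+\frac r{2q}\Big)\ge c\,m_j\big(k+\min\{k\sqrt{\kappa_j},m_j\}\big)\ge\frac{c\,m_jK_j}{(2D^2)^J},$$

and $m_jK_j\ge N/J$. □

**Corollary 6.2.** *If each evaluation returns both $f$ and $\nabla f$, then Theorems 4.1 and 6.1 hold, under the same assumptions, with $K_1$ in place of $N$.*

*Proof.* One gradient now provides $S_i^TGv$. The upper bound follows from (4.4) and $R_i\le\hat K_1$, with $\hat K_1$ replacing $\hat N$ in the budgets.

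For the lower bound take $j=1$. An evaluation amounts to $r+k$ linear measurements, so (6.2) becomes $n_f\log2n\ge c\Delta/(q(r+k))$. Considering $r\ge k$ and $r<k$ separately shows that the right-hand side is at least $c(k+\min\{k\sqrt{\kappa_1},r\})\ge K_1/C^J$. □

As an illustration, suppose that the $a$ largest and $b$ smallest eigenvalues are unrestricted, where $a,b\le n/3$, and that the others have condition number at most $\bar\kappa$. Then (1.3) gives, to within constant factors,

$$K_1\asymp a+\min\{n,(b+1)\sqrt{\bar\kappa}\},\qquad N\asymp a^2+n\min\{n,(b+1)\sqrt{\bar\kappa}\}.$$

Take $\bar\kappa=2$ and ignore logarithms. A function with $\sqrt n$ steep directions and a function with $\sqrt n$ flat directions each need about $\sqrt n$ gradients in the worst case. The first can be minimized with about $n$ function values, the price of a single differenced gradient. The second needs about $n^{3/2}$.

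More generally, $N\ge m_1K_1$. So if the top cluster contains a fixed fraction of the eigenvalues, no choice of directions or interpolation conditions improves on differenced gradients by more than logarithmic factors in the worst case.

## 7. Concluding remarks.

For any fixed number of clusters, the number of function values needed to minimize a quadratic has been found to within logarithmic factors. The lower bound holds for arbitrary linear measurements of the coefficients. It therefore covers every combination of weak and strong quasi-Newton conditions, provided that each scalar condition is counted. It also applies to any class of functions containing these quadratics.

The upper bound has been proved only for quadratics and exact arithmetic. Its constants are large, and neither rounding errors nor practical performance have been examined. In the lower bound, the clusters that carry the difficulty are widely separated. It is not known whether $N$ remains necessary when the positions of the clusters are prescribed and close together, nor what the best dependence on $J$ is.
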